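# An exact empirical likelihood bootstrap for bounded conditional moment restrictions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider hypotheses given by bounded moment restrictions, such as $E[g(X,Y)\mid X]=0$ in a regression model whose error distribution depends arbitrarily on the covariate. We construct a version of the empirical likelihood bootstrap in which the Lagrange multiplier is drawn at random and the data are thinned. Under the hypothesis, the bootstrap samples are exchangeable with a random subsample that omits only a small fraction of the data. Every statistic therefore has an exactly uniform randomized p-value, for every sample size and without symmetry or smoothness. The same holds for countably many bounded U-statistic restrictions.

Exactness costs no local power: an asymptotically similar test that is asymptotically a function of the empirical process agrees with its exact version with probability tending to one, also under contiguous alternatives. We determine which part of the empirical process an exact scheme can resample when it omits $o(n)$ observations. For restrictions on the errors of an unknown nonparametric regression function, we show that exactness can force trivial power. In that case the level error of our bootstrap tends to zero uniformly over all statistics, under moment and smoothness conditions and with pilot estimators of rate $n^{-\gamma}$, $\gamma>1/4$.

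AMS 2020 Classification: Primary 62G09, Secondary 62G10, 62G08, 62G20

Keywords and Phrases: bootstrap, conditional error distribution, empirical likelihood, exchangeability, heteroscedasticity, similar tests

## 1 Introduction

Let $Z_i=(X_i,Y_i)$, $i=1,\dots,n$, be independent observations from the regression model

$$Y=m(X)+\varepsilon,\qquad E[\varepsilon\mid X]=0, \tag{1.1}$$

where the conditional distribution of the error may vary freely with the covariate. Many hypotheses about this model have the form

$$E[g_\vartheta(\varepsilon,X)\mid X]=0\quad\text{for some }\vartheta. \tag{1.2}$$

Parametric variance functions and vanishing conditional skewness are examples. Lack-of-fit hypotheses for $m$ are conditional moment restrictions as well.

Critical values are usually obtained by resampling, and validity is proved asymptotically, one statistic at a time. The wild bootstrap works for the lack-of-fit tests of Härdle & Mammen (1993) and Stute, González Manteiga & Presedo Quindimil (1998). It can fail for tests about the variance, see Zhu, Fujikoshi & Naito (2001). Kiwitt & Neumeyer (2010, section 5.1) therefore look for a bootstrap for (1.2) that need not be tailored to the statistic. They propose to sample from an empirical likelihood estimator of the conditional error distribution, and leave the validity of this procedure open. For unconditional restrictions the same idea appears in Hall & Presnell (1999) and Brown & Newey (2002).

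We ask for the strongest form of such a general method. Can a bootstrap for moment restrictions be exact for every statistic, as a permutation test is, and still have full power?

The known results point to several obstacles.

- Sign changes and permutations are exact under an invariance assumption, and otherwise only asymptotically valid for suitable statistics [Chung & Romano (2013)]. Dutz & Zhang (2025) prove that the hypothesis of mean zero admits no nontrivial randomization test based on a group of transformations, even for bounded observations.
- Approximate co-sufficient sampling allows arbitrary statistics, but is approximate and concerns parametric hypotheses [Barber & Janson (2022), Bhaduri, Bhattacharyya, Barber & Janson (2025)].
- Some bound on the moment function is needed [Bahadur & Savage (1956)].

For a single bounded mean, tests of constant size do exist. They are characterized through the results of Hoeffding (1977), see *Leave-One-Out Testing by Betting* (2026). Random rounding to two values gives finite-sample tests but inflates the variance [Schlag (2008)]. Romano & Wolf (2000) give intervals for a bounded mean that are conservative and asymptotically efficient, and Zhu & Duchi (2026) treat nonnegative observations. We are not aware of a resampling method that is exact for all statistics under moment restrictions alone and retains the local power of the usual tests.

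In section 2 we construct a bootstrap that is exact for bounded restrictions. The data are tilted by rejection sampling with a random multiplier. The hypothesis makes the conditional distribution of this multiplier known, although the data distribution is not. We redraw the multiplier and undo the tilt with empirical likelihood weights.

In section 3 we show that no local power is lost for asymptotically similar tests that are asymptotically functions of the empirical process. We also prove a converse for arbitrary exact schemes. Section 4 gives examples, among them an exact lack-of-fit test for linear regression with bounded responses and arbitrary heteroscedasticity. Section 5 treats (1.2) with unknown $m$ and unbounded errors, where the level is only asymptotically correct. The technical assumptions for that section and all proofs are in the appendix.

## 2 Exact resampling

The observations may take values in any Polish space. We group them into $N=\lfloor n/r\rfloor$ disjoint blocks $V_1,\dots,V_N$ of $r$ consecutive observations. On a first reading one may take $r=1$.

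Let $G$ be a known function of a block, with values in $\mathbb R^k$ and $\ell_1$-norm $|G|_1\le1$. Write $G_i=G(V_i)$. The hypothesis is $E[G_i]=0$ for all $i$. Choose $0<\rho\le1/2$ and define the density

$$w(\eta)=\prod_{j=1}^k\frac1\rho\cos^2\Big(\frac{\pi\eta_j}{2\rho}\Big)I\{|\eta_j|\le\rho\}.$$

On its support $|\eta^\top G_i|\le\rho$. The bootstrap has three steps, each using fresh independent randomization.

**Step 1.** Draw $\eta^0$ from $w$. Put block $i$ into a pool with probability $(1+\eta^{0\top}G_i)/(1+\rho)$. Let $\mathcal I$ be the set of pooled indices and $\mathcal H=(\mathcal I,(V_i)_{i\in\mathcal I})$.

**Step 2.** Draw $\eta^1,\dots,\eta^B$ independently from the density proportional to $wL$, where

$$L(\eta)=\prod_{i\in\mathcal I}(1+\eta^\top G_i).$$

**Step 3.** For $b=0,\dots,B$, form the sample $S^b$ by retaining each pooled block with probability

$$\frac{1-\rho}{1+\eta^{b\top}G_i}. \tag{2.1}$$

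The sample $S^0$ plays the role of the original data. For any measurable $T$ let $T^b=T(S^b,\eta^b,\mathcal H)$. With an independent uniform variable $\zeta$, and with $b$ ranging over $0,\dots,B$, define

$$p=\frac{\#\{b:T^b>T^0\}+\zeta\,\#\{b:T^b=T^0\}}{B+1}. \tag{2.2}$$

**Theorem 2.1** *Let $Z_1,\dots,Z_n$ be independent, not necessarily identically distributed.*

*(a) Each block belongs to $S^0$ with probability $q=(1-\rho)/(1+\rho)$. These events are independent of each other and of the data.*

*(b) If $E[G_i]=0$ for all $i$, then $(\eta^b,S^b)$, $b=0,\dots,B$, are independent and identically distributed given $\mathcal H$. In particular, every $S^b$ has the distribution of $S^0$, and*

$$P(p\le\alpha)=\alpha\quad\text{for all }n,\ B,\ T\text{ and }\alpha\in[0,1].$$

*(c) In general, for all $n$, $B$, $T$ and $\alpha$,*

$$|P(p\le\alpha)-\alpha|\le2\rho\sum_{i=1}^N|E[G_i]|_1.$$

**Remark 2.2** The maximizer of $L$ is the Lagrange multiplier of empirical likelihood for the pool, and the probabilities (2.1) have the form of the empirical likelihood weights [Qin & Lawless (1994)]. The function $L$ is Mykland's (1995) dual likelihood, and also the capital in testing by betting [Waudby-Smith & Ramdas (2024)]. Generating exchangeable copies from a common intermediate state is an idea of Besag & Clifford (1989). What is new here is the thinning in Steps 1 and 3, which makes this possible when the distribution is unknown.

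For a single restriction no resampling is needed. Let $k=1$ and

$$\tilde p=\int_{-\rho}^{\eta^0}wL\Big/\int_{-\rho}^{\rho}wL,\qquad \xi=\Phi^{-1}(1-\tilde p), \tag{2.3}$$

where $\Phi$ is the standard normal distribution function. Thus $\tilde p$ is a posterior quantile, as used for another purpose by Cook, Gelman & Rubin (2006).

**Theorem 2.3** *(a) Let the observations be independent. If all $E[G_i]=0$, then $\xi$ is exactly standard normal. If all $E[G_i]\le0$, then $P(\tilde p\le\alpha)\le\alpha$. If all $E[G_i]\ge0$, then $P(\tilde p\le\alpha)\ge\alpha$.*

*(b) Consider any deterministic array $G_1,\dots,G_N\in[-1,1]$, and put $v=(\sum_iG_i^2)^{1/2}$ and $t=\sum_iG_i/v$. If $\rho\to0$ and $\rho v\to\infty$, then $\tilde p-\Phi(-t)\to0$ in probability.*

*(c) Let the $G_i$ be iid with mean $\mu$ and variance $\sigma^2$, their law depending on $N$. Suppose that $\rho\to0$, $\rho\sqrt N\sigma\to\infty$, and $\Delta=\sqrt N\mu/\sigma$ is bounded. Then $R=\xi-\sum_iG_i/(\sqrt N\sigma)$ satisfies $E[R^2]\to0$ and $|E[R]|\le o(1)|\Delta|$.*

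Hence the one-sided t-test for a bounded mean has an asymptotically equivalent version that is exactly similar and unbiased.

## 3 Power and optimality

From now on the $Z_i$ are iid. Let $h_1,h_2,\dots$ be symmetric kernels of degrees $d_j$ with $|h_j|\le1$, and consider

$$H_0:\ E[h_j(Z_1,\dots,Z_{d_j})]=0\quad\text{for all }j. \tag{3.1}$$

A finite family is padded with zeros. Let $U_j(V)$ be the U-statistic with kernel $h_j$ computed within the block $V$, with $U_j=0$ if $d_j>r$. We take $G=(2^{-j}U_j)_{j\le k}$, so that the bootstrap is exact under (3.1). For the asymptotic results we assume

$$\rho\to0,\qquad r\to\infty,\qquad \rho\sqrt n/r\to\infty,\qquad k\to\infty,\qquad k\le\sqrt n. \tag{3.2}$$

If all $d_j=1$, the choice $r=1$ is allowed as well. None of these choices depends on the distribution of the data.

Fix a law $P$ satisfying (3.1), and let $L_2^0(P)$ be the space of centered square integrable functions. Define the projections $\psi_j(z)=E[h_j(z,Z_2,\dots,Z_{d_j})]$. Let $\mathcal N$ be their closed linear span, and let $\mathcal T$ be its orthogonal complement in $L_2^0(P)$. The scores in $\mathcal T$ are those that respect (3.1) to first order. Write $f=f_{\mathcal T}+f_{\mathcal N}$ and

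$$\mathbb G_nf=\frac1{\sqrt n}\sum_{i=1}^nf(Z_i),\qquad \mathbb G^bf=\frac1{\sqrt n}\sum_{Z\in S^b}f(Z),\qquad f\in L_2^0(P).$$

**Theorem 3.1** *Under (3.1) and (3.2), for every $f\in L_2^0(P)$ we have $\mathbb G^0f=\mathbb G_nf+o_p(1)$. Given the data, $\mathcal H$ and $S^0$, the conditional law of*

$$\mathbb G^1f-\mathbb G_nf_{\mathcal T}$$

*converges weakly to $N(0,Pf_{\mathcal N}^2)$, in probability.*

Thus the bootstrap keeps the part of the empirical process that estimates the null distribution. It replaces the remaining part, which carries the evidence against $H_0$, by an independent copy.

Now let $T$ be a real statistic defined for samples of every size. Consider the test $\phi_n=I\{T(Z_1,\dots,Z_n)>0\}$, where the critical value has been absorbed into $T$. We call the test *regular of level $\alpha$ at $P$* if the following two conditions hold.

**(R1)** For every $\delta>0$ there are $f_1,\dots,f_J\in L_2^0(P)$ and a continuous $\chi:\mathbb R^J\to[0,1]$ with
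$$\limsup_nE|\phi_n-\chi(\mathbb G_nf_1,\dots,\mathbb G_nf_J)|\le\delta.$$

**(R2)** For every $f\in\mathcal T$ we have $E_{P_n}[\phi_n]\to\alpha$ along some sequence with $\sqrt n(\sqrt{dP_n}-\sqrt{dP})\to\frac12f\sqrt{dP}$ in $L_2$.

Condition (R1) says that the test is asymptotically a function of the empirical process, and (R2) is local asymptotic similarity. The usual situation is that $T=\Psi(\mathbb G_n)-c+o_p(1)$, where $\Psi$ is a continuous functional of the process indexed by a Donsker class in $\mathcal N$. If the limit of $\Psi(\mathbb G_n)$ has no atom at $c$ and exceeds $c$ with probability $\alpha$, both conditions follow from asymptotic equicontinuity and Le Cam's third lemma.

The *exact version* of the test rejects if $p\le\alpha$, where (2.2) is computed from

$$T^b=\begin{cases}T(S^b)&\text{if }nL(\eta^b)\ge\int wL,\\ +\infty&\text{otherwise.}\end{cases} \tag{3.3}$$

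The second case detects violations that are too large to be removed by a tilt of size $\rho$. By Theorem 2.1, this test has rejection probability exactly $\alpha$ under every law in $H_0$.

**Theorem 3.2** *Assume (3.2), $B\to\infty$ and $0<\alpha<1$.*

*(a) Let $P$ satisfy (3.1) and let $\phi_n$ be regular of level $\alpha$ at $P$. Then $I\{p\le\alpha\}=\phi_n$ with probability tending to one, under $P^n$ and under every contiguous sequence of laws.*

*(b) For every real statistic $T$, the exact version is consistent against every fixed law violating (3.1).*

For the converse, let $\mathcal P_0$ be an arbitrary hypothesis. An *exact scheme* is a randomized map from the data to two finite sequences $S^0,S^1$ with two properties. First, $S^0$ is a subsample whose index set is chosen independently of the data. Second, $S^1$ has the same law as $S^0$ under every $P\in\mathcal P_0$. We do not require $S^1$ to consist of observed points.

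Let $D=n-|S^0|$. For $P\in\mathcal P_0$, let $\mathcal N^*$ be the closed span in $L_2^0(P)$ of the projections of all bounded symmetric kernels that have mean zero throughout $\mathcal P_0$.

**Theorem 3.3** *(a) For every exact scheme, every $P\in\mathcal P_0$ and every $f\in L_2^0(P)$ orthogonal to $\mathcal N^*$,*

$$E[(\mathbb G^1f-\mathbb G_nf)^2]=Pf^2\,\frac{E[D]}n.$$

*(b) Let $\mathcal P_0$ consist of all laws on $[0,1]\times[-1,1]$ with $E[Y\mid X]=0$, and let $f(x,y)=y$. For every exact scheme and every nonatomic $P\in\mathcal P_0$,*

$$E|\mathbb G^1f-\mathbb G^0f|\le 2E[D]/\sqrt n.$$

**Remark 3.4** By (a), an exact scheme with $E[D]=o(n)$ must keep everything orthogonal to $\mathcal N^*$ fixed. Since $L_2(P)$ is separable, some countable family of kernels has $\mathcal N=\mathcal N^*$ at $P$. For that family Theorem 3.1 resamples all of $\mathcal N^*$. So $\mathcal N^*$ is precisely the part of the empirical process that such schemes can resample at $P$, whatever the hypothesis.

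By (b), at least of order $\sqrt n$ observations must be omitted to resample even one mean. With $r=1$ our scheme has $E[D]\le2\rho n$, which may exceed $\sqrt n$ by an arbitrarily slowly growing factor.

## 4 Examples

Let $X\in[0,1]^d$, and let $a_1,a_2,\dots$ enumerate the monomials.

**Example 1.** Consider $E[g(Z)\mid X]=0$ for a known function with $|g|\le1$. This is (3.1) with $h_j=a_j(X)g(Z)$. Here

$$\mathcal N=\{a(X)g(Z)\in L_2(P)\},\qquad\mathcal T=\{f\in L_2^0(P):E[fg\mid X]=0\}.$$

Theorem 2.1 also applies conditionally on the covariates, so fixed designs are covered. No regularity of the conditional distributions is needed.

In this example $\mathcal N=\mathcal N^*$ at every null law. Indeed, for bounded $f\in\mathcal T$ the laws $(1+sf)P$ satisfy the hypothesis for small $s$, and differentiation at $s=0$ gives $f\perp\mathcal N^*$. Such $f$ are dense in $\mathcal T$. To approximate a given element, truncate it, subtract its conditional projection on $g$, set it to zero where $E[g^2\mid X]$ is positive but small, and center.

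A local version is convenient for computation. Partition the cube into congruent cubes $A_1,\dots,A_k$, and take $r=1$ and $G=(I\{X\in A_c\}g(Z))_{c\le k}$. Step 2 then splits into $k$ draws from univariate log-concave densities. Theorems 3.1 and 3.2(a) remain valid if $\rho\to0$, $k\to\infty$ and $k=o(n\rho^2)$, see section B.3.

Smoothing statistics do not satisfy (R1). Their binned versions can be treated by computing (2.3) separately in each cell, which gives $\xi_1,\dots,\xi_k$. We condition on the cell memberships. Let $N_c$ be the cell sizes, and let $\mu_c$ and $\sigma_c^2$ be the mean and variance of $g$ in $A_c$. Put

$$\Delta_c=\frac{\sqrt{N_c}\,\mu_c}{\sigma_c},\qquad t_c=\frac1{\sqrt{N_c}\,\sigma_c}\sum_{X_i\in A_c}g(Z_i).$$

**Corollary 4.1** *(a) If $E[g(Z)\mid X]=0$, then $\xi_1,\dots,\xi_k$ are exactly independent and standard normal.*

*(b) For any sequence of laws, suppose that $\rho\to0$, $\rho\min_c\sqrt{N_c}\sigma_c\to\infty$ and $\max_c|\Delta_c|=O(1)$. Let $(K_{cc'})$ be symmetric with zero diagonal, and let*

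$$\sum_{c,c'}K_{cc'}^2+\sum_c\Big(\sum_{c'}|K_{cc'}\Delta_{c'}|\Big)^2+\sum_{c,c'}|K_{cc'}\Delta_c\Delta_{c'}|=O(1). \tag{4.1}$$

*Then $\sum_{c,c'}K_{cc'}(\xi_c\xi_{c'}-t_ct_{c'})\to0$ in mean square.*

For instance, let $d=1$ and $K_{cc'}=K((c-c')/(k\delta))/(k\sqrt\delta)$ for $c\ne c'$. Here $K$ is symmetric, bounded and compactly supported, and the bandwidth satisfies $1/k\le\delta\le1$. Then (4.1) holds if $\max_c|\Delta_c|=O(k^{-1/2}\delta^{-1/4})$. This corresponds to the usual local alternatives of size $n^{-1/2}\delta^{-1/4}$.

**Example 2.** Consider the linear model $m(x)=\vartheta^\top c(x)$ with unknown $\vartheta\in\mathbb R^l$, where $Y$ and $c$ have known bounds. Up to a scale factor, take

$$h_j(z_0,\dots,z_l)=\det\big(a_j(x_i),c(x_i)^\top\big)_{i=0}^l\ \det\big(y_i,c(x_i)^\top\big)_{i=0}^l.$$

Under the model the second determinant has conditional mean zero given the covariates, so (3.1) holds.

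Suppose that $\Sigma=E[c(X)c(X)^\top]$ is invertible, and let $\tilde a_j$ be the least squares residual of $a_j$ on $c$. The integral form of the Cauchy–Binet formula gives

$$E[h_j]=(l+1)!\det(\Sigma)\,E[\tilde a_j(X)Y].$$

Differentiating in $P$ at a null law gives $\psi_j=l!\det(\Sigma)\tilde a_j(X)\varepsilon$. Thus $\mathcal N$ contains the influence functions of Stute's (1997) process of cumulated least squares residuals. The Kolmogorov–Smirnov and Cramér–von Mises tests based on this process therefore have exact versions under arbitrary heteroscedasticity and skewness. Their local power is unchanged whenever the limit process is nondegenerate.

Suppose instead that two bounded, conditionally iid responses $Y,Y'$ are observed at each covariate. The same construction applied to $(Y-Y')^2/2$ then tests a linear variance function exactly, with $m$ completely unrestricted.

**Example 3.** Let $X\in\{0,1\}$ be a random group label and $h_1=(x_1-x_2)\operatorname{sign}(y_1-y_2)$. Then (3.1) is the nonparametric Behrens–Fisher hypothesis. We obtain a test that is exactly similar for arbitrary response distributions. When $\psi_1\ne0$ it is asymptotically equivalent to the test of Brunner & Munzel (2000). The hypothesis that Kendall's tau vanishes is treated in the same way, without assuming independence.

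## 5 Unknown regression function and conclusion

### 5.1 The general nonparametric regression model

We return to (1.2) with unknown $m$. Exactness is now too much to ask. For bounded functions $m,v$ on $[0,1]$ let

$$f_{m,v}(y\mid x)=\tfrac12+\tfrac32m(x)y+\tfrac{15}8v(x)(3y^2-1),\qquad|y|\le1.$$

When it is nonnegative, this is a density with mean $m(x)$ and second moment $1/3+v(x)$.

**Proposition 5.1** *Let $X$ be uniform on $[0,1]$ and $|Y|\le1$. Suppose that a test has rejection probability exactly $\alpha$ whenever $\operatorname{Var}(Y\mid X)=1/3$ and $|m''|\le1$. Then its rejection probability is also $\alpha$ under $f_{0,v}$, for every measurable $v$ with $|v|\le1/10$.*

Asymptotic validity for all statistics simultaneously remains possible, even with unbounded errors. Let $g_\theta$ be real valued and $X\in[0,1]^d$. Define

$$\Gamma(e,\theta,x)=E[g_\theta(\varepsilon+e,x)\mid X=x],\qquad\kappa(x)=\partial_e\Gamma(0,\vartheta,x),\qquad\lambda(x)=\partial_\theta\Gamma(0,\vartheta,x).$$

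If there is no parameter, all terms involving $\lambda$ and $\vartheta$ are omitted.

We set aside a pilot sample of size $n_0=o(n)$ and write $n$ for the number of remaining observations. From the pilot sample we compute estimators $\hat m,\hat\vartheta,\hat\kappa,\hat\lambda$ and the least squares residual functions $\hat a_j$ of $a_j$ on $\hat\lambda$. With $\hat\varepsilon=Y-\hat m(X)$ put

$$\hat g=g_{\hat\vartheta}(\hat\varepsilon,X)-\hat\kappa(X)\hat\varepsilon,\qquad \hat h_j=\hat a_j(X)\hat g\,I\{|\hat a_j(X)\hat g|\le n^{1/3}\}.$$

We apply the bootstrap with

$$r=1,\quad k=\lceil\log n\rceil,\quad\rho=\min(n^{-1/6}\log n,\tfrac12),\quad G=(2^{-j}n^{-1/3}\hat h_j)_{j\le k}.$$

Let $\mathcal N$ now be the closure of

$$\{a(X)(g_\vartheta(\varepsilon,X)-\kappa(X)\varepsilon):\ E[a^2(X)]<\infty,\ E[a(X)\lambda(X)]=0\},$$

and let $\mathcal T$ be its orthogonal complement.

**Theorem 5.2** *Assume (1.1), (1.2) and the conditions of section A, which include pilot rates $n^{-\gamma}$ with $1/4<\gamma\le1/3$.*

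*(a) With the supremum taken over all measurable statistics,*

$$\sup_{T,B,\alpha}\big|P(p\le\alpha\mid\text{pilot sample})-\alpha\big|=O_p(n^{1/2-2\gamma}\log n).$$

*(b) The conclusion of Theorem 3.1 holds. If $B\to\infty$, the conclusion of Theorem 3.2(a) holds for every test that is regular of level $\alpha$ at $P$, also when that test uses all $n+n_0$ observations.*

**Remark 5.3** For a parametric variance function take $g_\theta(\varepsilon,x)=\varepsilon^2-\sigma_\theta^2(x)$, so that $\kappa=0$. Suppose that $\sigma_\theta^2=\theta^\top c$ with bounded $c$ and invertible $E[cc^\top]$, and that $E[\varepsilon^6\mid X]$ is bounded. Then (A1) and (A2) hold.

Suppose further that $d=1$, that $m$ is twice continuously differentiable, and that the design density is continuous and positive on $[0,1]$. Then (A3) holds with $\gamma=1/3$ and $n_0=\lceil n^{0.9}\rceil$, using a local linear estimator for $m$ and least squares on the squared residuals for $\vartheta$. This covers the test for constant variance discussed by Kiwitt & Neumeyer (2010).

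### 5.2 Conclusion

Bounded moment restrictions admit a bootstrap with the finite-sample guarantee of a permutation test and the local power of the regular asymptotic tests. No estimator of the conditional error distribution is needed for this.

The procedure is randomized and omits a fraction of about $2\rho$ of the data. Our power results are asymptotic. They do not identify the best $\rho$ for a given sample size, and the loss of power in small samples remains to be studied.

## A Technical assumptions

These conditions are used only in Theorem 5.2. Let $\mathcal U$ be a neighborhood of $(0,\vartheta)$ and $C$ a constant.

**(A1) Smoothness.** The function $\Gamma(\cdot,\cdot,x)$ is twice continuously differentiable on $\mathcal U$, with first and second derivatives bounded by $C$ for all $x$. The matrix $E[\lambda(X)\lambda(X)^\top]$ is invertible.

**(A2) Moments.** For all $(e,\theta)\in\mathcal U$ and all $x$,

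$$E[|g_\theta(\varepsilon+e,x)|^3+|\varepsilon|^3\mid X=x]\le C,$$
$$E[(g_\theta(\varepsilon+e,x)-g_\vartheta(\varepsilon,x))^2\mid X=x]\le C(|e|+|\theta-\vartheta|).$$

**(A3) Pilot estimators.** For some $\gamma\in(1/4,1/3]$ we have $n^{2\gamma}\le n_0=o(n)$ and

$$\|\hat m-m\|_\infty+\|\hat\kappa-\kappa\|_\infty+\|\hat\lambda-\lambda\|_\infty+|\hat\vartheta-\vartheta|=O_p(n^{-\gamma}).$$

## B Proofs

### B.1 Proof of Theorem 2.1

(a) Given the data and $\eta^0$, the blocks enter $S^0$ independently, with probabilities

$$\frac{1+\eta^{0\top}G_i}{1+\rho}\cdot\frac{1-\rho}{1+\eta^{0\top}G_i}=q.$$

(b) Put $\mu_i=E[G_i]$. Given $\eta^0=\eta$, block $i$ stays outside the pool with probability $(\rho-\eta^\top\mu_i)/(1+\rho)$. Take Lebesgue measure for $\eta$, counting measure for $\mathcal I$, and the laws of the $V_i$ for the pooled values. With respect to these, $(\eta^0,\mathcal H)$ has density

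$$(1+\rho)^{-N}w(\eta)L(\eta)\prod_{i\notin\mathcal I}(\rho-\eta^\top\mu_i). \tag{B.1}$$

If all $\mu_i=0$, the last product does not depend on $\eta$. So the conditional density of $\eta^0$ given $\mathcal H$ is the one used in Step 2. Step 3 treats all $b$ alike, and hence the pairs $(\eta^b,S^b)$ are conditionally iid. The $T^b$ are therefore exchangeable, and the randomized rank (2.2) is uniform.

(c) Toss one more coin, with success probability

$$\prod_{i\notin\mathcal I}\frac{\rho(1-|\mu_i|_1)}{\rho-\eta^{0\top}\mu_i}\le1,$$

and let $\Omega$ be the event of success. Restricted to $\Omega$, the density (B.1) equals $wL$ times a factor free of $\eta$. Thus the pairs $(\eta^b,S^b)$ are iid given $\mathcal H$ and $\Omega$, and $p$ is uniform given $\Omega$. Finally,

$$P(\Omega\mid\eta^0)=\prod_{i=1}^N\frac{1+\eta^{0\top}\mu_i+\rho(1-|\mu_i|_1)}{1+\rho}\ge1-2\rho\sum_{i=1}^N|\mu_i|_1.\qquad\square$$

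We record that for every measurable $F\ge0$,

$$E\big[I_\Omega\,E[F(\mathcal H,\eta^1,S^1)\mid\mathcal H]\big]=E[I_\Omega F(\mathcal H,\eta^1,S^1)]\le E[F(\mathcal H,\eta^0,S^0)]. \tag{B.2}$$

Note also that Step 1 and Step 3 each remove a block with conditional probability at most $2\rho$.

### B.2 Proofs of Theorem 2.3 and Corollary 4.1

**Proof of Theorem 2.3.** (a) By (B.1), the conditional density of $\eta^0$ is proportional to $wL$ times a factor that is constant, nondecreasing or nonincreasing in the three cases. A monotone likelihood ratio implies the corresponding stochastic order. So $\tilde p$ is uniform, stochastically larger than uniform, or stochastically smaller, respectively.

(b) Passing to subsequences, assume $t\to t_\infty\in[-\infty,\infty]$. The function

$$\ell(x)=\log(wL)(\eta^0+x/v)-\log(wL)(\eta^0)$$

is concave, with value $-\infty$ outside the support. Moreover $\tilde p=\int_{-\infty}^0e^\ell/\int_{-\infty}^\infty e^\ell$.

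Given $\eta^0$, the derivative $(\log L)'(\eta^0)=\sum_{i\in\mathcal I}G_i/(1+\eta^0G_i)$ has mean $tv/(1+\rho)$ and variance at most $8\rho v^2$. Since $E[\sum_{i\notin\mathcal I}G_i^2]\le2\rho v^2$, we have $(\log L)''=-v^2(1+o_p(1))$ uniformly on $[-\rho,\rho]$. The variable $\eta^0/\rho$ has a fixed law on $(-1,1)$ and $\rho v\to\infty$, so the contribution of $w$ to $\ell$ vanishes on compact sets. Hence, uniformly on compact sets,

$$\ell(x)=\frac{xt}{1+\rho}-\frac{x^2}2+o_p(1).$$

Concavity and $\ell(0)=0$ give $\ell(\pm x)\le(x/M)\ell(\pm M)$ for $x\ge M>0$.

If $t_\infty$ is finite, this bound with a large $M$ controls the tails of the integrals, and $\tilde p\to\Phi(-t_\infty)$. If $t_\infty=\infty$, the bound with $M=1$ shows that $\int_{-\infty}^0e^\ell=O_p(1)$, whereas $\int_0^1e^\ell\to\infty$. So $\tilde p\to0$. The case $t_\infty=-\infty$ is symmetric.

(c) Let $Q$ be the law of $G_1$, and define $Q_0$ by $(dQ_0/dQ)(y)=1-\mu(y-\mu)/\sigma^2$. This ratio tends to one uniformly, since $|\mu|/\sigma^2=|\Delta|/(\sqrt N\sigma)\to0$. So $Q_0$ is eventually a probability law, with mean zero and variance $\sigma^2(1+o(1))$.

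Under $Q_0$, Chebyshev's inequality shows that $v^2/(N\sigma^2)\to1$ and that $t$ is tight. Thus $R\to0$ in probability by (b). By (a) and Rosenthal's inequality, $E_0[R]=0$ and $E_0[R^8]=O(1)$. Hence $E_0[R^4]\to0$.

The likelihood ratio $\Lambda=dQ^N/dQ_0^N$ eventually satisfies $E_0[\Lambda^2]\le(1+2\mu^2/\sigma^2)^N\le e^{2\Delta^2}$. Therefore

$$E[R^2]\le(E_0[R^4]e^{2\Delta^2})^{1/2},\qquad |E[R]|=|E_0[R(\Lambda-1)]|\le\big(E_0[R^2](e^{2\Delta^2}-1)\big)^{1/2}.\qquad\square$$

**Proof of Corollary 4.1.** The cells are conditionally independent, so (a) follows from Theorem 2.3(a).

For (b) put $R_c=\xi_c-t_c$ and $M_c=\xi_c+t_c$. By symmetry of the weights, the difference equals $\sum K_{cc'}R_cM_{c'}$. Theorem 2.3(c) holds along every sequence of cells. So there are $\delta_n\to0$ and $C$ such that, for all $c$,

$$|E[R_c]|\le\delta_n|\Delta_c|,\quad\operatorname{Var}(R_c)\le\delta_n^2,\quad|E[M_c]|\le C|\Delta_c|,\quad\operatorname{Var}(M_c)\le C.$$

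Split each factor into its mean and its centered part. The constant term is $O(\delta_n)$ by the third sum in (4.1). The two linear terms have variance $O(\delta_n^2)$ by the second sum. The bilinear term is centered because the diagonal vanishes, and it has variance $O(\delta_n^2)$ by the first sum. $\square$

### B.3 Proof of Theorem 3.1

We prove a more general statement, which is needed again for Theorem 5.2. Write $f[V]=\sum_{Z\in V}f(Z)$.

**Proposition B.1** *Let the $Z_i$ be iid with law $P$, and let $L_2^0(P)=\mathcal T\oplus\mathcal N$ be any orthogonal decomposition. Let $r,k,\rho,G$ depend on $n$, with $\rho\to0$ and $N\to\infty$. Suppose that*

*(i) $N\rho\,|E[G_1]|_1\to0$;*

*(ii) $N\rho\,|E[G_1f[V_1]]|_1=o(\sqrt n)$ for every $f\in\mathcal T$;*

*(iii) for every $\psi$ in a dense subset of $\mathcal N$ there are $u=u_n\in\mathbb R^k$ with $|u|_2=o(\rho\sqrt n)$ and $E[(u^\top G_1-\psi[V_1])^2]=o(r)$.*

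*Then $P(\Omega)\to1$ and the conclusion of Theorem 3.1 holds.*

**Proof.** Condition (i) gives $P(\Omega)\to1$. By Theorem 2.1(a),

$$E[(\mathbb G^0f-\mathbb G_nf)^2]=(1-qNr/n)Pf^2\to0,\qquad E[(\mathbb G^0f)^2]\le Pf^2. \tag{B.3}$$

*The part in $\mathcal T$.* For $f\in\mathcal T$ let $C^b=n^{-1/2}\sum_{i\in\mathcal I}f[V_i]-\mathbb G^bf$. Given the data and $\eta^0$, block $i$ is in the pool but not in $S^0$ with probability $(\rho+\eta^{0\top}G_i)/(1+\rho)\le2\rho$. Given $\eta^0$ alone, $C^0$ is therefore a sum of independent terms with

$$|E[C^0\mid\eta^0]|\le\frac{N\rho}{\sqrt n}|E[G_1f[V_1]]|_1\to0,\qquad\operatorname{Var}(C^0\mid\eta^0)\le2\rho Pf^2\to0.$$

Thus $C^0=o_p(1)$, and $C^1=o_p(1)$ by (B.2). Together with (B.3) this gives $\mathbb G^1f=\mathbb G_nf+o_p(1)$.

*The part in $\mathcal N$.* Fix $\psi$ and $u$ as in (iii). Put $c_i=u^\top G_i/\sqrt n$ and $\partial=n^{-1/2}u^\top\nabla_\eta$. Define

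$$W(\eta)=\sum_{i\in\mathcal I}\frac{c_i}{1+\eta^\top G_i},\qquad J(\eta)=\sum_{i\in\mathcal I}\frac{c_i^2}{(1+\eta^\top G_i)^2},\qquad\omega=\partial\log w.$$

Then $\partial\log(wL)=W+\omega$ and $\partial W=-J$. We claim that

$$E[\omega(\eta^0)^2]\to0,\qquad E|J(\eta^0)-P\psi^2|\to0,\qquad\mathbb G^0\psi-W(\eta^0)=o_p(1). \tag{B.4}$$

Each factor of $w$ has Fisher information $\pi^2/\rho^2$. So $E[\omega(\eta^0)^2]=\pi^2|u|_2^2/(n\rho^2)\to0$, which is the first claim.

The variables $\psi[V_1]^2/r$, $r\ge1$, are uniformly integrable, by the central limit theorem and convergence of second moments. The law of large numbers and (iii) therefore give $\sum_{i\le N}c_i^2\to P\psi^2$ in $L_1$. The blocks outside the pool contribute $O(\rho)$ in expectation, and the denominators in $J$ are $1+O(\rho)$. This proves the second claim.

For the third claim let $C_*$ be the sum of the $c_i$ over the blocks in $S^0$. Given $\mathcal H$ and $\eta^0$, it has mean $(1-\rho)W(\eta^0)$ and variance at most $2\rho\sum_{i\in\mathcal I}c_i^2=o_p(1)$. By Theorem 2.1(a) and (iii), the difference $C_*-\mathbb G^0\psi$ has variance $o(1)$. Its mean is at most $N|u|_2|E[G_1]|_1/\sqrt n=o(1)$ in absolute value. Since $\mathbb G^0\psi=O_p(1)$, the claim follows.

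Now let $\varphi(\tau)=E[e^{\mathrm i\tau W(\eta^1)}\mid\mathcal H]$. The function $wL$ vanishes on the boundary of the cube, so $\int\partial(e^{\mathrm i\tau W}wL)\,d\eta=0$. This means that

$$E\big[\big((W+\omega-\mathrm i\tau J)e^{\mathrm i\tau W}\big)(\eta^1)\,\big|\,\mathcal H\big]=0.$$

As in the method of Stein and Tikhomirov (1980), we obtain the differential inequality

$$|\varphi'(\tau)+\tau P\psi^2\,\varphi(\tau)|\le|\tau|\,E\big[|J(\eta^1)-P\psi^2|\,\big|\,\mathcal H\big]+E\big[|\omega(\eta^1)|\,\big|\,\mathcal H\big].$$

Both conditional expectations are $o_p(1)$, by (B.2) and (B.4). Multiplying by $e^{\tau^2P\psi^2/2}$ and integrating from zero gives $\varphi(\tau)\to e^{-\tau^2P\psi^2/2}$ in probability.

Also $\mathbb G^1\psi-W(\eta^1)=o_p(1)$, again by (B.2) and (B.4). So $\mathbb G^1\psi$ is asymptotically $N(0,P\psi^2)$ given $\mathcal H$. This extends to all of $\mathcal N$, because $E[I_\Omega(\mathbb G^1f)^2]\le Pf^2$ by (B.2) and (B.3).

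Finally, given $\mathcal H$, the sample $S^1$ is independent of the data and of $S^0$. Combining the two parts proves the assertion. $\square$

**Proof of Theorem 3.1.** Condition (i) holds because $E[G_1]=0$. Condition (ii) holds because $E[U_j(V)f[V]]=d_jP(\psi_jf)=0$ for $f\in\mathcal T$ and $d_j\le r$.

For (iii), let $\psi=\sum_js_j\psi_j$ be a finite linear combination and take $u_j=s_j2^jr/d_j$. Then $|u|_2=O(r)=o(\rho\sqrt n)$. Hoeffding's variance formula [van der Vaart (1998), section 12.1] gives

$$E[(rU_j(V)/d_j-\psi_j[V])^2]=O(1)$$

for each fixed $j$, and this expression is zero if $d_j=1$. Thus (iii) holds. $\square$

For the local version in Example 1, the expectations in (i) and (ii) again vanish. For $\psi=a(X)g$ with continuous $a$, let $u_c$ be the value of $a$ at the center of $A_c$. Then $|u|_2=O(\sqrt k)=o(\rho\sqrt n)$, and (iii) follows.

### B.4 Proof of Theorem 3.2

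(a) We use only the conclusions of Proposition B.1 and the exchangeability given $\Omega$.

Let $\mathbb G$ be the centered Gaussian process on $L_2^0(P)$ with covariance $P(ff')$. Let $\mathbb G'$ agree with $\mathbb G$ on $\mathcal T$ and be an independent copy on $\mathcal N$. By Proposition B.1 and linearity, $(\mathbb G_n,\mathbb G^0,\mathbb G^1)$ converges to $(\mathbb G,\mathbb G,\mathbb G')$ in finite-dimensional distributions.

Write $\chi_\delta(\mathbb G_n)$ for the approximation in (R1). Then $E|\chi_\delta(\mathbb G)-\chi_{\delta'}(\mathbb G)|\le\delta+\delta'$. Hence $\chi_\delta(\mathbb G)$ and $\chi_\delta(\mathbb G')$ converge in $L_1$ as $\delta\to0$, to limits $\phi$ and $\phi'$.

By local asymptotic normality, Le Cam's third lemma [van der Vaart (1998), Lemma 25.14 and Theorem 6.6] and (R2),

$$E[(\phi-\alpha)\exp(\mathbb Gf-Pf^2/2)]=0\quad\text{for all }f\in\mathcal T.$$

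Let $\mathcal F$ be the σ-field generated by $\mathbb Gf$, $f\in\mathcal T$. The exponentials above span a dense subspace of $L_2(\mathcal F)$ [Nualart (2006), Lemma 1.1.2]. Therefore $E[\phi\mid\mathcal F]=\alpha$. Since $\phi$ and $\phi'$ are iid given $\mathcal F$, we obtain $E[(\phi-\alpha)(\phi'-\alpha)]=0$.

Whatever the law of the data, Step 2 gives

$$P\Big(nL(\eta^1)<\int wL\ \Big|\ \mathcal H\Big)\le\frac1n. \tag{B.5}$$

By exchangeability given $\Omega$, the second case in (3.3) has vanishing probability for $b=0$ too.

Let $\phi^b=I\{T^b>0\}$. Given its index set, $S^0$ is an iid sample, and $|S^0|/n\to1$ in probability. So (R1) implies

$$\limsup_nE|\phi^b-\chi_\delta(\mathbb G^b)|\le\delta$$

for $b=0$, and then for $b=1$ by (B.2). It follows that

$$E|\phi^0-\phi_n|\to0,\qquad E[(\phi^0-\alpha)(\phi^1-\alpha)]\to0.$$

By exchangeability given $\Omega$ and $B\to\infty$, the average $\hat\alpha=(B+1)^{-1}\sum_b\phi^b$ tends to $\alpha$ in probability.

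If $\phi^0=1$ then $p\le\hat\alpha$, and if $\phi^0=0$ then $p\ge\hat\alpha$. Thus $I\{p\le\alpha\}\ne\phi^0$ implies $|p-\alpha|\le|\hat\alpha-\alpha|$. This event has vanishing probability, because $p$ is uniform given $\Omega$. Contiguity is preserved under the auxiliary randomization, so the conclusion extends to contiguous laws.

(b) Put $\mu=E[G_1]$ and fix $j$ with $E[h_j]\ne0$. For large $n$ the $j$th coordinate of $\mu$ is the fixed number $\mu_j=2^{-j}E[h_j]$. We have $E|\sum_{i\in\mathcal I}G_i-N\mu|_1\le2\rho N+\sqrt N$. Hence, uniformly on the cube,

$$\log L(\eta)=N\eta^\top\mu+o_p(N\rho).$$

Fix $\delta\in(0,1)$. On the event $|\eta_j^0|\le(1-\delta)\rho$ we have $\eta^{0\top}\mu\le\rho(|\mu|_1-\delta|\mu_j|)$. On the other hand, $\eta^\top\mu\ge\rho(|\mu|_1-\delta|\mu_j|/2)$ on a corner of the cube. This corner has $w$-probability at least $c^k$, where $c>0$ does not depend on $n$. On the stated event, therefore,

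$$\log\frac{\int wL}{L(\eta^0)}\ge\tfrac12N\rho\,\delta|\mu_j|-O(k)-o_p(N\rho).$$

By (3.2), $N\rho/\sqrt n\to\infty$ and $k\le\sqrt n$. So the right side exceeds $\log n$ with probability tending to one. Letting $\delta\to0$ gives $P(T^0=\infty)\to1$. By (B.5), the proportion of $b\ge1$ with $T^b=\infty$ tends to zero. Hence $p\to0$ in probability. $\square$

### B.5 Proof of Theorem 3.3

(a) For a bounded function $F$ of a finite sequence put

$$h(z_1,\dots,z_n)=E[F(S^1)-F(S^0)\mid Z_1=z_1,\dots,Z_n=z_n].$$

This is a bounded kernel with mean zero throughout $\mathcal P_0$. The projection $\psi$ of its symmetrization lies in $\mathcal N^*$, so $E[h\,\mathbb G_nf]=\sqrt nP(\psi f)=0$.

Apply this to truncations of $F(S)=n^{-1/2}\sum_{Z\in S}f(Z)$. The truncations converge in $L_2$ for both samples, because $S^1$ has the law of $S^0$. With $q'=1-E[D]/n$ we obtain

$$E[\mathbb G^1f\,\mathbb G_nf]=E[\mathbb G^0f\,\mathbb G_nf]=q'Pf^2.$$

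Also $E[(\mathbb G^1f)^2]=E[(\mathbb G^0f)^2]=q'Pf^2$. Expanding the square gives the result.

(b) Fix data $z_i=(x_i,y_i)$, $i=1,\dots,n$. For $0<s<1$, the law $P_s$ proportional to

$$\sum_i\big(s\,\delta_{(x_i,y_i)}+\delta_{(x_i,-sy_i)}\big)$$

belongs to $\mathcal P_0$ and gives these data positive probability. So, for this input, all entries of $S^1$ lie almost surely in the support of $P_s$. For two suitable values of $s$, the supports intersect exactly in $\{z_1,\dots,z_n\}$. Hence $S^1$ consists of observed points.

Under a nonatomic $P$ the sample $S^0$ has no ties, and therefore neither has $S^1$. Thus $S^1$ is a subsample. The number $D'$ of points it omits has the law of $D$. Since $|f|\le1$, we have $|\mathbb G^1f-\mathbb G^0f|\le(D+D')/\sqrt n$. $\square$

### B.6 Proofs for section 5

**Proof of Proposition 5.1.** For the test $\phi$ and arbitrary bounded $m,v$ let

$$\Pi(m,v)=\int\phi\prod_{i=1}^nf_{m,v}(y_i\mid x_i)\,dx\,dy-\alpha.$$

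This is a polynomial functional of $(m,v)$. It is continuous under bounded weak convergence, because sums of product functions are dense in $L_1$.

For smooth $m$, the polynomial $s\mapsto\Pi(sm,s^2m^2)$ vanishes for small $s$ by assumption. So $\Pi(m,m^2)=0$.

For smooth positive $v$, take $m_l(x)=\sqrt{2v(x)}\sin(lx)$. Then $m_l\to0$ and $m_l^2\to v$ weakly, and hence $\Pi(0,v)=0$.

For arbitrary smooth $v$, the polynomial $s\mapsto\Pi(0,v+s)$ vanishes for large $s$, and therefore at $s=0$. Approximation extends this to bounded measurable $v$. $\square$

**Proof of Theorem 5.2.** Expectations below are taken with the pilot sample fixed, and all $O_p$ terms are uniform in $j$.

Let $\tilde a_j$ be the population least squares residual of $a_j$ on $\lambda$, and put

$$\psi_j=\tilde a_j(X)(g_\vartheta(\varepsilon,X)-\kappa(X)\varepsilon).$$

These functions span a dense subspace of $\mathcal N$, since the second factor has bounded conditional variance.

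Let $e_j=\|\hat a_j-\tilde a_j\|_\infty$. The pilot averages of the bounded functions $a_j\lambda$ and $\lambda\lambda^\top$ have mean absolute error $O(n_0^{-1/2})$. With (A1) and (A3) this gives

$$\sup_j\|\hat a_j\|_\infty=O_p(1),\qquad\sum_j2^{-j}e_j=O_p(n^{-\gamma}).$$

By (1.2) and Taylor's formula, uniformly in the covariate,

$$E[\hat g\mid X]=\Gamma(m-\hat m,\hat\vartheta,X)-\hat\kappa\,(m-\hat m)=\lambda(X)^\top(\hat\vartheta-\vartheta)+O_p(n^{-2\gamma}).$$

Since $P(\tilde a_j\lambda)=0$, it follows that $P(\hat a_j\hat g)=O_p(n^{-2\gamma}+n^{-\gamma}e_j)$. By (A2),

$$\|\hat a_j\hat g-\psi_j\|_{L_2(P)}=O_p(n^{-\gamma/2}+e_j),\qquad P|\hat a_j\hat g|^3=O_p(1).$$

Truncation at $n^{1/3}$ therefore changes the mean by $O_p(n^{-2/3})$. It changes the function by $O_p(n^{-1/6})$ in $L_2(P)$. As $\gamma\le1/3$, we conclude that

$$\sum_j2^{-j}|P\hat h_j|=O_p(n^{-2\gamma}),\qquad\sum_j2^{-j}\|\hat h_j-\psi_j\|_{L_2(P)}=O_p(n^{-\gamma/2}). \tag{B.6}$$

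The first bound gives $n\rho|E[G_1]|_1=O_p(n^{1/2-2\gamma}\log n)$. By Theorem 2.1(c) this proves (a). It also verifies condition (i) of Proposition B.1.

For $f\in\mathcal T$ we have $P(\psi_jf)=0$. The second bound in (B.6) then gives $\sqrt n\rho|E[G_1f(Z_1)]|_1=O_p(n^{-\gamma/2}\log n)$, which is (ii).

For a finite sum $\psi=\sum_js_j\psi_j$ take $u_j=s_j2^jn^{1/3}$. Then $|u|_2=O(n^{1/3})=o(\rho\sqrt n)$, and (iii) follows from (B.6).

Every subsequence has a further subsequence along which these conditions hold almost surely. Along it, Proposition B.1 and the proof of Theorem 3.2(a) apply conditionally on the pilot sample. Dominated convergence gives the unconditional statements under $P$.

Finally, $\mathbb G_{n+n_0}f-\mathbb G_nf=o_p(1)$ for each $f$. By (R1), the test based on all $n+n_0$ observations therefore agrees with $\phi_n$ with probability tending to one. Contiguity completes the proof. $\square$

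## C References

R. R. Bahadur and L. J. Savage (1956). *The nonexistence of certain statistical procedures in nonparametric problems.* Ann. Math. Statist. 27, 1115–1122.

R. F. Barber and L. Janson (2022). *Testing goodness-of-fit and conditional independence with approximate co-sufficient sampling.* Ann. Statist. 50, 2514–2544.

J. Besag and P. Clifford (1989). *Generalized Monte Carlo significance tests.* Biometrika 76, 633–642.

R. Bhaduri, A. Bhattacharyya, R. F. Barber and L. Janson (2025). *Conditioning on posterior samples for flexible frequentist goodness-of-fit testing.* arXiv:2511.05281.

B. W. Brown and W. K. Newey (2002). *Generalized method of moments, efficient bootstrapping, and improved inference.* J. Bus. Econom. Statist. 20, 507–517.

E. Brunner and U. Munzel (2000). *The nonparametric Behrens–Fisher problem: asymptotic theory and a small-sample approximation.* Biometrical J. 42, 17–25.

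E. Chung and J. P. Romano (2013). *Exact and asymptotically robust permutation tests.* Ann. Statist. 41, 484–507.

S. R. Cook, A. Gelman and D. B. Rubin (2006). *Validation of software for Bayesian models using posterior quantiles.* J. Comput. Graph. Statist. 15, 675–692.

D. Dutz and X. Zhang (2025). *Limitations of randomization tests in finite samples.* arXiv:2512.07099.

P. Hall and B. Presnell (1999). *Intentionally biased bootstrap methods.* J. R. Statist. Soc. B 61, 143–158.

W. Härdle and E. Mammen (1993). *Comparing nonparametric versus parametric regression fits.* Ann. Statist. 21, 1926–1947.

W. Hoeffding (1977). *Some incomplete and boundedly complete families of distributions.* Ann. Statist. 5, 278–291.

S. Kiwitt and N. Neumeyer (2010). *Estimating the conditional error distribution in nonparametric regression.* Preprint 2010-07, Universität Hamburg.

*Leave-One-Out Testing by Betting* (2026). Preprint, arXiv:2612.40567.

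P. A. Mykland (1995). *Dual likelihood.* Ann. Statist. 23, 396–421.

D. Nualart (2006). *The Malliavin Calculus and Related Topics.* Second edition, Springer.

J. Qin and J. Lawless (1994). *Empirical likelihood and general estimating equations.* Ann. Statist. 22, 300–325.

J. P. Romano and M. Wolf (2000). *Finite sample nonparametric inference and large sample efficiency.* Ann. Statist. 28, 756–778.

K. H. Schlag (2008). *A new method for constructing exact tests without making any assumptions.* Working paper, Universitat Pompeu Fabra.

W. Stute (1997). *Nonparametric model checks for regression.* Ann. Statist. 25, 613–641.

W. Stute, W. González Manteiga and M. Presedo Quindimil (1998). *Bootstrap approximations in model checks for regression.* J. Amer. Statist. Assoc. 93, 141–149.

A. N. Tikhomirov (1980). *On the convergence rate in the central limit theorem for weakly dependent random variables.* Theory Probab. Appl. 25, 790–809.

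A. W. van der Vaart (1998). *Asymptotic Statistics.* Cambridge University Press.

I. Waudby-Smith and A. Ramdas (2024). *Estimating means of bounded random variables by betting.* J. R. Statist. Soc. B 86, 1–27.

L. Zhu, Y. Fujikoshi and K. Naito (2001). *Heteroscedasticity checks for regression models.* Science in China (Series A) 44, 1236–1252.

Y. Zhu and J. C. Duchi (2026). *Finite-sample nonparametric mean tests: Leave-one-out duality and asymptotic optimality.* arXiv:2609.05360.
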